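\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\lR}{\mathbb{R}}
\newcommand{\lZ}{\mathbb{Z}}
\newcommand{\lC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ee}{\varepsilon}
\newcommand{\dd}{\delta}
\newcommand{\Rips}{\mathrm{Rips}}
\newcommand{\Pers}{\mathrm{Pers}}
\newcommand{\pers}{\mathrm{pers}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\card}[1]{\mathrm{card}(#1)}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{Total persistence of Euclidean Rips filtrations\\ and stability of persistence weighted kernels}
\author{Claude}
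\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted kernels on persistence diagrams are stable under perturbation of the data when the total persistence is bounded independently of the number of data points. For unions of balls centered in the unit cube of $\lR^d$, such a bound holds for every exponent above $d$. Kusano, Fukumizu and Hiraoka asked what happens for Rips filtrations. We prove that, for $d\ge2$ and homological degree $q$, the critical exponent lies between
\[
\max\{d,\ (d-2)(q+1)/2-2d\}\quad\text{and}\quad\max\{d,\ (d-1)(q+1)/2\}.
\]
It is therefore $dq/2+O(d+q)$. When $d$ and $q$ are both large, this is asymptotically half of the exponent given by discretizing the cube. The upper bound holds for all finite subsets of the cube, with no sampling or regularity assumption. The persistence weighted Gaussian kernel embedding of Rips diagrams is unbounded if its weight exponent is below the critical one, H\"older stable if it is above, and Lipschitz stable if it is above by more than one. We also obtain upper and lower bounds, linear in the number of points, for the maximal number of generators with a prescribed minimal death-to-birth ratio.
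\end{abstract}

\section{Introduction}
\label{sec:intro}

A persistence diagram summarizes the shape of a data set at all scales. To use it in statistics one usually maps it to a vector, for instance by summing a feature over its generators. A large data set can have very many generators near the diagonal, so the terms of this sum have to be weighted. How fast the weight must decay is a geometric question: how many generators of a given persistence can a bounded data set have?

For unions of balls, the answer is governed by the ambient dimension \cite{CEHM10}. This paper studies the question for the Rips filtration, which is widely used because it depends only on pairwise distances.

\subsection{Total persistence and weight factor}

Let $D$ be a persistence diagram, and write $\pers(x)=e-b$ for a generator $x=(b,e)$. The degree-$p$ total persistence is $\Pers_p(D)=\sum_{x\in D}\pers(x)^p$. The persistence weighted Gaussian kernel (PWGK) of Kusano, Fukumizu and Hiraoka \cite{KFH17} represents $D$ by
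\begin{equation}\label{eq:pwgk}
\sum_{x\in D}w(x)k_{\rm G}(\cdot,x),\qquad w(x)=\arctan(C\pers(x)^p),\quad k_{\rm G}(x,y)=\exp\Bigl(-\frac{|x-y|^2}{2\sigma^2}\Bigr).
\end{equation}
This is a vector in the reproducing kernel Hilbert space $\cH$ of $k_{\rm G}$. Here $C,\sigma>0$, and we allow any real $p>0$.

For the ball model on a cube in $\lR^d$, $\Pers_p$ is uniformly bounded when $p>d$. From this, \cite[Theorem 3.3]{KFH17} derives the Lipschitz stability of \eqref{eq:pwgk} for $p>d+1$. Section 5 of that paper poses the problem of bounding the total persistence for Rips complexes.

From now on, $D_q(X)$ is the $q$-th persistence diagram of the Rips filtration of $X$, over an arbitrary fixed field. We define the {\em critical exponent}
\[
p_*(d,q):=\inf\Bigl\{p>0\ \Big|\ \sup_{X\subset[0,1]^d\ \text{finite}}\Pers_p(D_q(X))<\infty\Bigr\}.
\]
The argument for the ball model triangulates the ambient space, and it does not apply here: the Rips complexes of planar sets already have homology in every degree. Rounding $X$ to a grid of mesh $\ee$ and counting $q$-simplices gives $p_*(d,q)\le d(q+1)$.

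\subsection{Contribution}

Throughout, $d\ge2$ and
\[
\alpha:=\frac{(d-1)(q+1)}2,\qquad \beta:=\frac{(d-2)(q+1)}2-2d .
\]

\begin{thm}\label{thm:main}
For all $d\ge2$ and $q\ge0$,
\[
\max\Bigl\{d,\ \beta,\ \frac{d-1}2\Bigl\lfloor\frac{q+1}2\Bigr\rfloor\Bigr\}\ \le\ p_*(d,q)\ \le\ \max\{d,\alpha\}.
\]
In particular, $p_*(d,q)=dq/2+O(d+q)$ with an absolute implied constant.
\end{thm}

The ratio of the two bounds tends to $1$ as $\min\{d,q\}\to\infty$. In each fixed dimension the critical exponent grows linearly in $q$, with slope asymptotically between $(d-2)/2$ and $(d-1)/2$. The bounds coincide and give $p_*=d$ when $q\le1$, when $d=2$ and $q\le3$, and when $d=3$ and $q=2$. We do not determine the exact value in the other cases.

The same methods give a scale-invariant statement.

\begin{thm}\label{thm:ratio}
Let $d\ge2$ and $q\ge1$. There are constants $C_1,c_1>0$, depending only on $d$ and $q$, with the following properties.
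\begin{enumerate}
\item[(i)] If $X\subset\lR^d$ has $n$ points and $0<\ee\le1$, then $D_q(X)$ has at most $C_1n\,\ee^{-\alpha}$ generators $(b,e)$ with $e>(1+\ee)b$.
\item[(ii)] If $0<\ee\le c_1$ and $n\ge C_1\ee^{-d}$, then some $X\subset\lR^d$ with $n$ points has at least $c_1n\,\ee^{-(\beta-d)}$ such generators.
\end{enumerate}
\end{thm}

Part (ii) is informative when $\beta>d$. A generator with $e>(1+\ee)^2b$ survives a multiplicative $(1+\ee)$-interleaving. Hence, in the worst case, a simplicial filtration that approximates the Rips filtration in this sense needs at least a constant times $n\,\ee^{-(\beta-d)}$ simplices of dimension $q$, for small $\ee$ and large $n$.

For data in the unit cube, Theorem \ref{thm:kernel} shows that the PWGK vector is unbounded for $p<p_*$, H\"older continuous in the Hausdorff distance for $p>p_*$, and Lipschitz continuous for $p>p_*+1$. For example, \cite{KFH17} uses $p=5$ for data in $\lR^3$. With Rips diagrams, this choice is Lipschitz stable in degrees $0,1,2$ and is unbounded in every degree $q\ge11$. In no dimension $d\ge2$ does one exponent serve all degrees.

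The upper bound comes from locating the vertices only to precision $\sqrt\ee$. At that precision, a distance $|x-y|$ is a function of $x$ plus a function of $y$, up to $O(\ee)$. We order the vertices and cut the possible positions of each one into chains, along which its relevant distances to all earlier vertices are monotone. A tuple of chains carries at most one generator, and an arrangement of spheres shows that each vertex needs only $O(\ee^{-(d-1)/2})$ chains. For the lower bound we flex a configuration of diameter one, keep many of its positions as maximal simplices, and complete each of them to a cycle.

\subsection{Related works}

Bounded total persistence was introduced by Cohen-Steiner, Edelsbrunner, Harer and Mileyko \cite{CEHM10}. Divol and Polonik \cite{DP19} showed that it gives H\"older stability of weighted representations, and we use their interpolation in Section \ref{sec:kernel}. They also studied the total persistence of \v Cech and Rips diagrams of random samples from a cube. Arnal, Cohen-Steiner and Divol \cite{ACD24} treat \v Cech diagrams of samples from submanifolds. M\'emoli and Wang \cite{MW26} prove that a closed analytic Riemannian manifold has a finite Rips barcode in each degree. These results do not bound Rips diagrams of arbitrary subsets.

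The closest work is that of Schweinhart \cite{Sc18}. In his terminology, $p_*(d,q)$ is the $q$-th Rips persistent homology dimension of the cube. He proves that $n$ points in $\lR^d$ have $O(n)$ generators in degree one. This gives $p_*(d,1)\le d$ and is stronger than Theorem \ref{thm:ratio}(i) for $q=1$. His Proposition 18 gives the general bound $d(q+1)$. Degree zero is the classical case of minimal spanning trees.

Sparse filtrations \cite{Sh13} give the bound $n\,\ee^{-O(dq)}$ in Theorem \ref{thm:ratio}(i). Edelsbrunner, Kahle and Kanazawa \cite{EKK24} prove a bound linear in $n$ for persistent Betti numbers of \v Cech and Rips complexes directly, and ask about its dependence on $\ee$. McCabe \cite{Mc26} gives lower bounds for approximating Rips filtrations of general metric spaces.

Several of our tools have earlier sources. Goff \cite{Go11} studied the largest Betti numbers of Euclidean Rips complexes, without a condition on persistence, and Proposition \ref{prop:join} is a persistent version of the join constructions used there. Using a sphere to keep many cliques isolated goes back to Behrend's construction and its geometric version by Gowers and Janzer \cite{GJ21}. The subadditivity in Lemma \ref{lem:subadditive} is due to Buhovsky et al.\ \cite{BPPPSS22}. Lemma \ref{lem:dominate} is a version of the deletion of dominated vertices \cite{BM12}.

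Section \ref{sec:background} fixes notation and states the homological tools. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, and Section \ref{sec:kernel} applies them to the PWGK. The appendices prove the auxiliary lemmata.

\section{Backgrounds}
\label{sec:background}

We write $|\cdot|$ for the Euclidean norm. The notation $A\lesssim B$ means that $A$ is at most a constant times $B$, with a constant depending only on $d$, $q$ and any configuration or kernel parameters that have been fixed. It never depends on the data set or on $\ee$.

\subsection{Persistence diagram}

For a finite $X\subset\lR^d$, the Rips complex $\Rips(X;a)$ consists of the nonempty $\tau\subset X$ with $\diam(\tau)\le a$. (The parameter in \cite{KFH17} is $a/2$, which changes no exponent.) The persistence module $a\mapsto H_q(\Rips(X;a))$ is a finite direct sum of interval modules with intervals $[b,e)$. The pairs $(b,e)$ are the generators of $D_q(X)$. For $q=0$ we discard the infinite interval. All remaining generators satisfy $0\le b<e\le\diam(X)$, and $b>0$ if $q\ge1$.

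We will work in one window of scales at a time. For a module $V$ with finitely many intervals, let
\[
N_\dd(V):=\text{the number of intervals $I$ of $V$ such that $I\cap[1,4)$ has length $>\dd$}.
\]

\subsection{Stability of persistence diagrams}

The algebraic stability theorem (see \cite{BL15}) says the following. If $V$ and $V'$ are $\ee$-interleaved, there is a partial matching of their intervals that moves endpoints by at most $\ee$ and covers every interval of length greater than $2\ee$. In that case
\begin{equation}\label{eq:interleave}
N_{\dd+2\ee}(V)\le N_\dd(V').
\end{equation}
The bottleneck distance $d_{\rm B}$ of two diagrams is the least $\ee$ for which they can be matched within $\ell^\infty$-distance $\ee$, where generators may be matched to the diagonal. If $d_{\rm H}$ is the Hausdorff distance, then by \cite{CdSO14}
\begin{equation}\label{eq:bottleneck}
d_{\rm B}(D_q(X),D_q(Y))\le2d_{\rm H}(X,Y).
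\end{equation}

\subsection{Colorful complexes}

Let $\cA=\{A_0,\dots,A_m\}$ be a family of disjoint nonempty finite sets, called {\em colors}. A subset $\tau$ of their union is {\em colorful} if it meets every color. Let $f$ be a function from colorful sets to $\lR\cup\{-\infty\}$ that is monotone under inclusion.

The chain complex $C(\cA,f;a)$ is spanned by the oriented colorful simplices $\tau$ with $f(\tau)\le a$, placed in degree $\card{\tau}-1$. Its differential is the simplicial boundary with the non-colorful faces omitted. We denote its $q$-th persistence module by $H_q(\cA,f)$. For a single color, $H_q(\{X\},\diam)$ is the usual persistent homology of the Rips filtration.

The next three lemmata are proved in Appendix \ref{sec:tools}.

\begin{lem}[Refinement]\label{lem:refine}
Let $\cB$ be obtained by partitioning each color of $\cA$. Then, for $\dd>0$,
\[
N_{(q+1)\dd}(H_q(\cA,f))\le\sum_{\cT}N_\dd(H_q(\cT,f)),
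\]
where $\cT$ ranges over the subfamilies of $\cB$ that have at most $q+1$ members and contain a part of every color of $\cA$.
\end{lem}

\begin{lem}[Domination]\label{lem:dominate}
Let $x\ne x'$ have the same color, and let $a\in\lR$. Suppose that $f(\tau)\le a$ implies $f(\tau\cup\{x'\})\le a$ for every colorful $\tau$ containing $x$. Then the subcomplex obtained by deleting $x$ includes into $C(\cA,f;a)$ by a map that is an isomorphism on homology.
\end{lem}

\begin{lem}[Ordered colors]\label{lem:ordered}
Suppose that $f(\tau)$ is the maximum of $g(x,y)$ over pairs $x,y\in\tau$ of different colors, where $g$ is symmetric with values in $\lR\cup\{-\infty\}$. Suppose also that each $A_i$ has a total order such that
\[
x\preceq x'\ \Longrightarrow\ g(x,y)\le g(x',y)\quad\text{for all }y\in A_0\cup\dots\cup A_{i-1}.
\]
Then $H_q(\cA,f)=0$ for $q\ne m$, and $H_m(\cA,f)$ has at most one interval.
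\end{lem}

It is important that the order on $A_i$ is only required to respect the {\em earlier} colors.

\section{Upper bounds for the number of generators}
\label{sec:upper}

In this section $\eta:=1/100$.

\subsection{Clusters at one scale}

\begin{prop}\label{prop:core}
Let $q\ge1$, and let $\cA$ consist of at most $q+1$ disjoint nonempty finite subsets of $\lR^d$, each of diameter at most $\eta$. Then
\[
N_\dd(H_q(\cA,\diam))\lesssim\dd^{-\alpha}\qquad(0<\dd\le1).
\]
\end{prop}

\begin{proof}
Let $0<s\le\eta/4$ and $\ee:=s^2$. Since $N_\dd$ is nonincreasing in $\dd$, it is enough to prove
\begin{equation}\label{eq:goal}
N_{7(q+1)\ee}(H_q(\cA,\diam))\lesssim s^{-(d-1)(q+1)}.
\end{equation}
Let $\Delta$ be the diameter of the union of the colors. Every colorful set has diameter at least $\Delta-2\eta$. If $\Delta>5$, the complex vanishes for $a\in[1,4)$. If $\Delta\le1$, it agrees there with the complex for $g\equiv-\infty$, and Lemma \ref{lem:ordered} gives at most one interval. So we assume $1<\Delta\le5$.

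\medskip\noindent{\em Step 1: reduction to Lipschitz graphs.}
For each $A\in\cA$ fix $o_A\in A$, and let $Y_A$ be the set of points $y\in\bigcup\cA$ with $|y-o_A|\ge\Delta-4\eta$. We claim that there is a unit vector $u_A$ with
\begin{equation}\label{eq:cone}
\inn{y-z}{u_A}\ge\tfrac13|y-z|\qquad(y\in Y_A,\ z\in\lR^d,\ |z-o_A|\le2\eta).
\end{equation}
If $Y_A$ is empty, any unit vector will do. Otherwise let $u_A$ point from $o_A$ to some $y_0\in Y_A$. For $y\in Y_A$ the law of cosines gives
\[
\inn{y-o_A}{y_0-o_A}\ge(\Delta-4\eta)^2-\Delta^2/2\ge0.42\Delta^2 .
\]
Hence $\inn{y-z}{u_A}\ge0.4\Delta$, whereas $|y-z|\le1.02\Delta$. This proves \eqref{eq:cone}.

Suppose that distinct $x,x'\in A$ satisfy $x'-x=tu_A+v$ with $v\perp u_A$ and $|v|\le t/3$. By \eqref{eq:cone}, the distance to each $y\in Y_A$ does not increase along the segment from $x$ to $x'$. For the other $y\in\bigcup\cA$ we have $|x'-y|<\Delta-3\eta$. Thus adding $x'$ to a colorful set containing $x$ does not change its diameter. By Lemma \ref{lem:dominate}, we may delete $x$ without changing the persistence module.

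We delete points as long as possible, keeping $\Delta,o_A,Y_A,u_A$ fixed. Afterwards, the distance between two points of $A$ is at most four times the distance between their projections to $u_A^\perp$.

Fix a grid of half-open cubes of diameter $s$. A {\em cell} is a nonempty intersection of a color with a cube. Covering the projection of each color by sets of diameter $s$, we find
\begin{equation}\label{eq:cells}
\text{number of cells}\ \lesssim s^{-(d-1)}.
\end{equation}
Choose a point $c(Z)$ in each cell $Z$.

\medskip\noindent{\em Step 2: separation of variables.}
By Lemma \ref{lem:refine}, the left-hand side of \eqref{eq:goal} is at most $\sum_\cZ N_{7\ee}(H_q(\cZ,\diam))$. Here $\cZ=\{Z_0,\dots,Z_m\}$ ranges over families of cells that represent all colors, with $1\le m\le q$. Put $c_i=c(Z_i)$. We number each family once and for all so that
\[
R:=|c_0-c_1|=\max_{i,j}|c_i-c_j|\ \ge\Delta-2\eta .
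\]
Call a pair $i,j$ {\em tight} if $|c_i-c_j|\ge R-4s$. A $\cZ$-colorful set has diameter at least $R-2s$, so its diameter is attained between the cells of a tight pair. Also,
\begin{equation}\label{eq:tight}
\text{if $i,j$ is tight and $Z_i\subset A$, then $c_j\in Y_A$},
\end{equation}
because $|c_j-o_A|\ge R-4s-\eta\ge\Delta-4\eta$.

The Hessian of the Euclidean norm at $z$ has norm $1/|z|$. Therefore
\begin{equation}\label{eq:second}
\bigl|\,|z+v+v'|-|z+v|-|z+v'|+|z|\,\bigr|\le2\ee\qquad(|z|\ge0.9,\ \ |v|,|v'|\le s).
\end{equation}
For $z\in\lR^d$ let $\ell_j(z):=\lfloor|z-c_j|/\ee\rfloor$. If $j<i$ is a tight pair, $x\in Z_i$ and $y\in Z_j$, define
\[
g(x,y)=g(y,x):=\ee\,\ell_j(x)+|y-c_i|-|c_i-c_j| .
\]
Set $g=-\infty$ on all other pairs, and let $f(\tau)=\max_{x,y\in\tau}g(x,y)$. Apply \eqref{eq:second} with $z=c_i-c_j$, $v=x-c_i$ and $v'=c_j-y$. It shows that $g(x,y)$ is within $3\ee$ of $|x-y|$ on tight pairs. So $|f-\diam|\le3\ee$ on $\cZ$-colorful sets, and \eqref{eq:interleave} gives
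\[
N_{7\ee}(H_q(\cZ,\diam))\le N_\ee(H_q(\cZ,f)).
\]

\medskip\noindent{\em Step 3: decomposition into chains.}
Let $J_i$ be the set of $j<i$ such that $i,j$ is tight. The {\em label} of $x\in Z_i$ is the vector $(\ell_j(x))_{j\in J_i}$. We order labels coordinatewise. Let $\lambda_i$ be the largest number of pairwise incomparable labels of points of $Z_i$. This number depends only on $Z_0,\dots,Z_i$, and it equals $1$ if $\card{J_i}\le1$. In particular $\lambda_0=\lambda_1=1$.

By Dilworth's theorem \cite{Di50}, a finite poset whose largest antichain has $\lambda$ elements can be partitioned into $\lambda$ chains. So $Z_i$ is partitioned into $\lambda_i$ sets, again called chains, in each of which all labels are comparable. We order each chain by labels, breaking ties arbitrarily.

Any family of these chains, listed in nondecreasing order of the index of their cells, satisfies the hypothesis of Lemma \ref{lem:ordered}. Indeed, if $x\in Z_i$ and $y$ lies in an earlier chain, then $g(x,y)$ is either identically $-\infty$ or a nondecreasing function of one coordinate of the label of $x$. By Lemmata \ref{lem:refine} and \ref{lem:ordered}, $N_\ee(H_q(\cZ,f))$ is at most the number of families of exactly $q+1$ chains that represent every cell. Thus
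\begin{equation}\label{eq:product}
N_{7\ee}(H_q(\cZ,\diam))\le\lambda_0\cdots\lambda_m\,(\lambda_0+\dots+\lambda_m)^{q-m}.
\end{equation}

\medskip\noindent{\em Step 4: the number of chains.}
A single cell may need many chains. We show that the total over all cells nevertheless satisfies the same bound as \eqref{eq:cells}. Fix $i\ge2$ and $Z_0,\dots,Z_{i-1}$, which also fixes $R$. We claim that
\begin{equation}\label{eq:width}
\sum_{Z_i}\lambda_i\lesssim s^{-(d-1)},
\end{equation}
where the sum is over the cells that follow $Z_0,\dots,Z_{i-1}$ in some numbered family.

There are boundedly many choices for $J=J_i$ and for the color $A\supset Z_i$, so we fix both. If $J=\emptyset$, then \eqref{eq:width} follows from \eqref{eq:cells}. Assume $J\neq\emptyset$, and write $\ell=(\ell_j)_{j\in J}$ and $u=u_A$. Let $\Lambda(Z_i)$ be the number of values that $\ell$ takes on the entire ball $B(c_i,2s)\subset\lR^d$. We estimate these numbers from both sides.

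First,
\begin{equation}\label{eq:arrangement}
\sum_{Z_i}\Lambda(Z_i)\lesssim s^{-d}.
\end{equation}
To see this, note that a point $z$ in one of these balls satisfies $|z-o_A|\le2\eta$ and $R-6s\le|z-c_j|\le R+2s$ for all $j\in J$. The grid cube containing $z$ is determined by the signs of $O(1/s)$ affine functions. The label $\ell(z)$ is determined by the signs of $O(s/\ee)=O(1/s)$ polynomials $|z-c_j|^2-(l\ee)^2$ with $l\in\lZ$. These polynomials do not depend on $Z_i$. Now $M$ real polynomials of degree at most two in $d$ variables realize $O(M^d)$ sign vectors in $\{-,0,+\}^M$ \cite[Theorem 6.2.1]{Ma02}. Hence only $O(s^{-d})$ pairs (cube, label) occur. Each cube meets boundedly many of the balls, so \eqref{eq:arrangement} follows.

Second,
\begin{equation}\label{eq:slide}
\Lambda(Z_i)\gtrsim\lambda_i/s .
\end{equation}
Choose $W\subset Z_i$ consisting of $\lambda_i$ points with pairwise incomparable labels. Consider the pairs $(x,h)$ with $x\in W$ and $h\in12\ee\lZ\cap[0,s]$. There are at least $\lambda_i/(12s)$ of them, and $x+hu\in B(c_i,2s)$. Suppose that $\ell(x+hu)=\ell(x'+h'u)$ with $h\ge h'$. For every $j\in J$, \eqref{eq:cone} and \eqref{eq:tight} give
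\[
|x+h'u-c_j|-|x+hu-c_j|\ge(h-h')/3 .
\]
By \eqref{eq:second}, the number $|x+h'u-c_j|-|x'+h'u-c_j|$ is within $2\ee$ of $|x-c_j|-|x'-c_j|$. Equality of the labels therefore implies
\[
|x-c_j|-|x'-c_j|\ge(h-h')/3-3\ee\qquad(j\in J).
\]
If $h>h'$, the right-hand side is at least $\ee$. Then $\ell_j(x)>\ell_j(x')$ for all $j\in J$, which is impossible for $x,x'\in W$. So $h=h'$. Exchanging $x$ and $x'$, we see that $\ell(x)$ and $\ell(x')$ differ by at most $3$ in every coordinate. Thus each label arises from at most $7^q$ pairs $(x,h)$, which proves \eqref{eq:slide}.

Together, \eqref{eq:arrangement} and \eqref{eq:slide} prove \eqref{eq:width}.

\medskip\noindent{\em Step 5: summation.}
By \eqref{eq:width}, each $\lambda_i$ is $O(s^{-(d-1)})$. So the last factor in \eqref{eq:product} is $O(s^{-(d-1)(q-m)})$. For fixed $m$, sum $\lambda_0\cdots\lambda_m$ over $Z_m$, then over $Z_{m-1}$, and so on. Use \eqref{eq:width} for $i\ge2$ and \eqref{eq:cells} for $i=0,1$. The sum is $O(s^{-(d-1)(m+1)})$. Multiplying the two bounds and summing over $m\le q$ gives \eqref{eq:goal}.
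\end{proof}

\subsection{Summation over scales}

A {\em net at scale $\rho$} in $X$ is a maximal subset whose pairwise distances exceed $\eta\rho/2$.

\begin{cor}\label{cor:scale}
Let $q\ge1$ and $0<\dd\le1$. Let $P$ be a net at scale $\rho$ in a finite $X\subset\lR^d$, and let $n_\rho$ be the number of pairs of distinct points of $P$ at distance at most $5\rho$. Then $D_q(X)$ has $O(n_\rho\dd^{-\alpha})$ generators whose interval meets $[\rho,4\rho)$ in length greater than $\dd\rho$.
\end{cor}

\begin{proof}
Rescale so that $\rho=1$. Assigning each point to a nearest point of $P$ partitions $X$ into sets of diameter at most $\eta$. Apply Lemma \ref{lem:refine} to $\cA=\{X\}$ and this partition. A family $\cT$ with one member contributes nothing, since its complex is a full simplex for $a\ge1$. A family containing two net points at distance greater than $5$ has zero complex for $a<4$. A ball of radius $5$ contains boundedly many net points, so $O(n_\rho)$ families remain. Proposition \ref{prop:core} applies to each of them.
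\end{proof}

\begin{thm}\label{thm:count}
For every $q\ge0$, every finite $X\subset[0,1]^d$ and $0<\ee\le1/2$,
\[
\card{\{x\in D_q(X)\mid\pers(x)>\ee\}}\lesssim
\begin{cases}
\ee^{-\max\{d,\alpha\}},&\alpha\ne d,\\
\ee^{-d}\log(1/\ee),&\alpha=d.
\end{cases}
\]
Consequently $p_*(d,q)\le\max\{d,\alpha\}$.
\end{thm}

\begin{proof}
For $q=0$, the count is at most the number of components of $\Rips(X;\ee)$, which is $O(\ee^{-d})$.

Let $q\ge1$ and $\rho_j=2^j\ee/3$ for $j\ge0$. Given a generator $(b,e)$ of persistence greater than $\ee$, take the least $j\ge0$ with $b<2\rho_j$. Then $\rho_j\le\sqrt d$, and $[b,e)$ meets $[\rho_j,4\rho_j)$ in length greater than $\rho_0=2^{-j}\rho_j$. Since $n_{\rho_j}\lesssim\rho_j^{-d}$, Corollary \ref{cor:scale} bounds the count by a constant times
\[
\ee^{-d}\sum_{1\le 2^j\le3\sqrt d/\ee}2^{j(\alpha-d)} .
\]
This is the stated estimate. Summing over dyadic ranges of persistence bounds $\Pers_p$ for every $p>\max\{d,\alpha\}$.
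\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(i)]
We use nested nets, as in sparse filtrations \cite{Sh13}. Starting from one point at large scales, choose nets $P_j$ at scale $2^j$ with $P_{j+1}\subset P_j$ for all $j\in\lZ$. A generator with $2^j\le b<2^{j+1}$ and $e>(1+\ee)b$ is counted by Corollary \ref{cor:scale} with $\rho=2^j$ and $\dd=\ee$. It remains to show that $\sum_jn_{2^j}\lesssim n$.

Let $x,y\in P_j$ be distinct with $|x-y|\le5\cdot2^j$. Let $i\ge j$ be the largest index with $x,y\in P_i$. We may assume $x\notin P_{i+1}$, so that $x$ determines $i$. Since $\eta2^{i-1}<|x-y|\le5\cdot2^j$, we have $i-j\le10$. Moreover, $y$ is one of the boundedly many points of $P_i$ within $5\cdot2^i$ of $x$. So each $x$ accounts for boundedly many pairs $(y,j)$.
\end{proof}

\section{Point sets with many generators}
\label{sec:lower}

Until the final proofs of this section, $q\ge1$ and $k:=q+1$. We say that an exponent $\gamma$ is {\em realized} if, for every sufficiently small $\ee>0$, there is $X\subset\lR^d$ with $\diam(X)\le2$ and $\card{X}\lesssim\ee^{-d}$ such that the map
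\begin{equation}\label{eq:rank}
H_q(\Rips(X;1+\ee))\longrightarrow H_q(\Rips(X;1+2\ee))
\end{equation}
has rank $\gtrsim\ee^{-\gamma}$. This rank counts the generators with $b\le1+\ee$ and $e>1+2\ee$. A translate of $\frac12X$ lies in the unit cube, so every realized exponent is at most $p_*(d,q)$.

\subsection{Joins of matchings}

\begin{prop}\label{prop:join}
The exponent $\frac{d-1}2\lfloor k/2\rfloor$ is realized.
\end{prop}

\begin{proof}
Let $m=\lfloor k/2\rfloor$. Fix pairwise non-parallel unit vectors $v_0,\dots,v_m$ and a small $\kappa>0$. For $1\le i\le m$, let $W_i$ be a maximal $3\sqrt\ee$-separated subset of the ball of radius $\kappa$ about the origin in $v_i^\perp$, and put
\[
X_i=\{\pm v_i/2+y\mid y\in W_i\}.
\]
The cardinality of $W_i$ is of order $\ee^{-(d-1)/2}$. For $1\le a\le1+2\ee$, the complex $\Rips(X_i;a)$ consists of two simplices connected by $\card{W_i}$ disjoint edges. Its first Betti number is $\card{W_i}-1$.

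If $k$ is odd, add the set $X_0=\{\pm(1+\kappa)v_0/2\}$, whose complex is a $0$-sphere. Let $X$ be the union of these sets. For small $\kappa$, points of different $X_i$ are at distance less than $1$. Hence $\Rips(X;a)$ is the join of the $\Rips(X_i;a)$, and it is constant for $1\le a\le1+2\ee$. By the K\"unneth formula for joins, its Betti number in degree $k-1$ is $\prod_{i=1}^m(\card{W_i}-1)$.
\end{proof}

This exponent is about $dq/4$. To reach $dq/2$, each vertex has to take part in several long edges.

\subsection{Cycles from maximal simplices}

Let $p_1,\dots,p_k\in\lR^d$ be distinct points forming a set of diameter $1$. Their {\em diameter graph} has an edge $i\sim j$ whenever $|p_i-p_j|=1$.

\begin{lem}\label{lem:pin}
Suppose that every vertex of the diameter graph has degree at least $2$. There is $\kappa>0$ such that the following holds for each $L\ge1$ and all sufficiently small $\ee$. Let $\cF$ be a nonempty finite family of tuples $x=(x_1,\dots,x_k)$ of diameter at most $1$, with $|x_i-p_i|\le\kappa$ for all $i$. Assume that for all $x,x'\in\cF$:
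\begin{enumerate}
\item[(a)] if $x\ne x'$, then $|x_i-x_i'|>\ee$ for some $i$;
\item[(b)] for each $i$, if $|x_i'-x_j|\le1+3\ee$ for all $j\ne i$, then $|x_i'-x_i|\le L\ee$.
\end{enumerate}
Then there is $X\subset\lR^d$ with $\diam(X)\le2$ and $\card X\lesssim\ee^{-d}$ for which \eqref{eq:rank} has rank at least $c\,\card{\cF}$. Here $c>0$ depends only on $L,d,k$.
\end{lem}

\begin{proof}
We first construct a point opposite to each $p_i$. Let $m_i$ be the mean of the unit vectors $p_j-p_i$ over $j\sim i$. At least two distinct vectors are averaged, so $|m_i|<1$. If $y\neq p_i$ is within distance $1$ of every $p_j$, then expanding $|y-p_j|^2\le1$ for $j\sim i$ gives
\[
2\inn{y-p_i}{m_i}\ge|y-p_i|^2>0 .
\]
Taking for $y$ a neighbor of $p_i$ shows that $m_i\ne0$. Put $\nu_i=m_i/|m_i|$. Replacing $m_i$ by $\nu_i$ makes the first inequality strict, which means that
\begin{equation}\label{eq:opposite}
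|y-(p_i+\nu_i)|<1 .
\end{equation}
This applies to $y=p_j$ for $j\ne i$. So $p_j+\nu_j$ is within distance $1$ of all of $p_1,\dots,p_k$, and it is at distance exactly $1$ only from $p_j$. It differs from $p_i$, which has at least two neighbors. Hence \eqref{eq:opposite} also applies to $y=p_j+\nu_j$.

Set $z_i=p_i+(1+3\kappa)\nu_i$. For small $\kappa$, the balls $B(p_i,2\kappa)$ are disjoint and $z_i$ is at distance at least $1+\kappa$ from $B(p_i,2\kappa)$. Furthermore, for $j\ne i$, the point $z_i$ is at distance less than $1$ from $z_j$ and from every point of $B(p_j,2\kappa)$.

Let $\ee<\kappa/2$. Take a grid of half-open cubes of diameter $\ee$, and let $\hat y$ be the center of the cube containing $y$. Classify the cubes by their integer coordinates modulo a large integer depending only on $L$ and $d$, so that distinct cubes of one class are more than $L\ee$ apart. By the pigeonhole principle, there is $\cF'\subset\cF$ with $\card{\cF'}\ge c\,\card\cF$ such that, for each $i$, all the points $x_i$ with $x\in\cF'$ lie in cubes of one class. Define
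\[
X=\{\hat x_i\mid x\in\cF',\ 1\le i\le k\}\cup\{z_1,\dots,z_k\}.
\]
This set has the required diameter and cardinality.

For $x\in\cF'$, the simplex $\tau_x=\{\hat x_1,\dots,\hat x_k\}$ belongs to $\Rips(X;1+\ee)$. These simplices are distinct by (a). Each is maximal in $\Rips(X;1+2\ee)$. Indeed, $z_i$ cannot be added, and if $\hat x_i'$ is within $1+2\ee$ of all its vertices, then (b) and the choice of $\cF'$ force $\hat x_i'=\hat x_i$. So the cochain dual to $\tau_x$ is a cocycle of $\Rips(X;1+2\ee)$.

The join of the $k$ pairs $\{\hat x_i,z_i\}$ is a $(k-1)$-sphere in $\Rips(X;1+\ee)$. It contains $\tau_x$ and no other $\tau_{x'}$. Evaluating the cocycles on these spheres gives a diagonal matrix with diagonal entries $\pm1$. The rank of \eqref{eq:rank} is therefore at least $\card{\cF'}$.
\end{proof}

\subsection{Flexible diameter graphs}

We call a configuration of diameter $1$ {\em independent} if, at each vertex $i$, the vectors $p_i-p_j$ with $j\sim i$ are linearly independent. Deleting points preserves this condition.

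\begin{prop}\label{prop:flex}
Suppose that $\lR^d$ contains an independent configuration of $k$ points whose diameter graph has $E$ edges and minimal degree at least $2$. Then $E-k$ is realized.
\end{prop}

\begin{proof}
Let $T_i$ be the span of the edge vectors at $p_i$. The affine space $\prod_i(p_i+T_i)$ has dimension $2E$. On it, the map recording the $E$ edge lengths is a submersion at $(p_1,\dots,p_k)$: by independence, moving one endpoint can change any one length to first order and no other. So the nearby tuples in which all edges have length $1$ form a manifold of dimension $E$. Within a sufficiently small distance $\kappa$ of the original configuration, they all have diameter $1$.

Choose $\gtrsim\ee^{-E}$ of these tuples satisfying (a). Let $n_i=\sum_{j\sim i}(p_i-p_j)$. By the pigeonhole principle, a subfamily $\cF$ of cardinality $\gtrsim\ee^{-(E-k)}$ satisfies
\[
|\inn{x_i'-x_i}{n_i}|\le\ee\qquad(x,x'\in\cF,\ 1\le i\le k).
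\]
To verify (b), put $v=x_i'-x_i\in T_i$ and $t_j=\inn{v}{p_i-p_j}$ for $j\sim i$. Since $x_i-x_j$ is a unit vector, the hypothesis of (b) gives
\[
1+3\ee\ge|x_i'-x_j|\ge1+\inn{v}{x_i-x_j}\ge1+t_j-2\kappa|v| .
\]
There are at most $d$ numbers $t_j$, and their sum is at least $-\ee$. Thus $|t_j|\le d(3\ee+2\kappa|v|)$ for every $j\sim i$. On $T_i$ we have $|v|\le C_0\max_j|t_j|$, where $C_0$ depends only on the configuration. If $\kappa\le1/(4dC_0)$, then $|v|\le6dC_0\ee$. Lemma \ref{lem:pin} now applies.
\end{proof}

An independent configuration has at most $dk/2$ edges. The next lemma, proved in Appendix \ref{sec:graphs}, supplies configurations that attain this bound or miss it by one.

\begin{lem}\label{lem:graphs}
\begin{enumerate}
\item[(i)] If $d\ge2$ is even and $k>d$ is odd, there is an independent configuration of $k$ points in $\lR^d$ whose diameter graph is $d$-regular and has a Hamiltonian cycle.
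\item[(ii)] If $d\ge3$ is odd, $k\equiv2\pmod4$ and $k\ge2d$, there is an independent configuration of $k$ points in $\lR^d$ in which two vertices have degree $d-1$ and all the others have degree $d$.
\end{enumerate}
\end{lem}

\subsection{Rotations of a regular simplex}

When $k$ is much smaller than $d$, a graph on $k$ vertices has too few edges for Proposition \ref{prop:flex} to be effective. We then use the remaining dimensions at precision $\sqrt\ee$.

\begin{prop}\label{prop:simplex}
If $4\le k\le d+1$, then $(d-3)(k-3)/2$ is realized.
\end{prop}

\begin{proof}
Let $p_1,\dots,p_k$ be a regular simplex of edge length $1$ in $\lR^{k-1}$, centered at the origin. The vectors $\sum_jjp_j$ and $\sum_jj^2p_j$ span a plane. Decomposing $\lR^{k-1}$ into this plane and its orthogonal complement, write $p_j=(b_j,y_j)\in\lR^2\times\lR^r$ with $r=k-3$. Then
\begin{equation}\label{eq:quadratic}
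\sum_{j=1}^kP(j)y_j=0\qquad\text{for every polynomial $P$ of degree at most $2$.}
\end{equation}
The Lagrange polynomials for the nodes $k-2,k-1,k$ take integer values on $\lZ$. So every $y_j$ is an integer combination of $y_1,\dots,y_r$, and these form a basis of $\lR^r$.

Write $\lR^d=\lR^2\times\lR^r\times\lR^m$ with $m=d-k+1$. For a linear map $U:\lR^r\to\lR^m$ of norm at most $1/2$ and an orthogonal $r\times r$ matrix $Q$, put
\[
S=Q(I-U^{\mathsf T}U)^{1/2},\qquad \zeta_j=(Sy_j,Uy_j),\qquad x_j=(b_j,\zeta_j).
\]
Since $S^{\mathsf T}S+U^{\mathsf T}U=I$, the tuple $x$ is again a regular unit simplex. We restrict $(U,Q)$ to a fixed neighborhood of $(0,I)$ on which $|x_j-p_j|\le\kappa$, with $\kappa$ from Lemma \ref{lem:pin}.

Let $C_0=14k^3$ and $M=\sqrt{2C_0}$. We allow only those $U$ for which $Uy_j\in M\sqrt\ee\,\lZ^m$ for $j\le r$, and hence for all $j$. There are $\gtrsim\ee^{-mr/2}$ such maps. For each, we choose $\gtrsim\ee^{-r(r-1)/2}$ matrices $Q$ whose tuples satisfy (a). Tuples with different $U$ satisfy (a) automatically. Since $m+r-1=d-3$, we obtain a family $\cF$ of cardinality $\gtrsim\ee^{-r(d-3)/2}$.

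Assume the hypothesis of (b), and put $v=\zeta_i'-\zeta_i$. Since $|\zeta_i'|=|\zeta_i|$, for small $\ee$ we have
\[
t_j:=|x_i'-x_j|^2-1=-2\inn{v}{\zeta_j}\le7\ee\qquad(j\ne i).
\]
Let $\mu_j=2(j-i)^2-1$. Then $\mu_i=-1$, and $1\le\mu_j\le2k^2$ for $j\ne i$. By \eqref{eq:quadratic}, $\zeta_i=\sum_{j\ne i}\mu_j\zeta_j$. Therefore
\[
\sum_{j\ne i}\mu_jt_j=-2\inn{v}{\zeta_i}=|v|^2\ge0 .
\]
It follows that $|v|^2\le C_0\ee$ and that $|t_j|\le C_0\ee$ for all $j\neq i$.

The $\lR^m$-component of $v$ lies in $M\sqrt\ee\,\lZ^m$ and has length less than $M\sqrt\ee$, so it vanishes. Regarding $v$ as a vector of $\lR^r$, we get $t_j=-2\inn{S^{\mathsf T}v}{y_j}$. The $y_j$ with $j\ne i$ span $\lR^r$, and $\norm{S^{-1}}\le2$. Hence $|v|\lesssim\ee$. This proves (b), and Lemma \ref{lem:pin} applies.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{cor}\label{cor:beta}
The exponent $\beta=(d-2)k/2-2d$ is realized for all $d\ge2$ and $k\ge2$.
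\end{cor}

\begin{proof}
If $d\le3$ or $k\le3$, the exponent of Proposition \ref{prop:join} is at least $\beta$. If $4\le k\le d+1$, the exponent of Proposition \ref{prop:simplex} exceeds $\beta$ by $(d-k+9)/2$.

Now let $d\ge4$ and $k>d+1$. By Proposition \ref{prop:flex}, it suffices to find an independent configuration of $k$ points with minimal degree at least $2$ and $E\ge dk/2-2d$.

If $d$ is even, use Lemma \ref{lem:graphs}(i) with $k$ or $k+1$ points, and delete one point in the second case. The minimal degree is at least $d-1$, and $E\ge dk/2-d/2$.

If $d$ is odd and $k<2d$, use the preceding construction in $\lR^{d-1}$. It gives $E\ge(d-1)(k-1)/2\ge dk/2-3d/2$.

If $d$ is odd and $k\ge2d$, choose $0\le t\le3$ with $k+t\equiv2\pmod4$. Use Lemma \ref{lem:graphs}(ii) with $k+t$ points and delete $t$ of them, starting with the two vertices of degree $d-1$. The remaining degrees are at least $d-3\ge2$, and $E\ge d(k+t)/2-1-dt\ge dk/2-2d$.
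\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:count} gives the upper bound. Corollary \ref{cor:beta} and Proposition \ref{prop:join} give the last two lower bounds, which are trivial for $q=0$. It remains to show $p_*\ge d$.

For $q\ge1$, fix a finite set $G$ with $0\in G$, $\diam(G)\le1/4$ and $D_q(G)\ne\emptyset$. Such a set exists by Proposition \ref{prop:join}. For $q=0$, let $G=\{0\}$. For small $h>0$ define
\begin{equation}\label{eq:grid}
X_h=(h\lZ^d\cap[h,1-h]^d)+hG\ \subset[0,1]^d .
\end{equation}
For $a\le h/2$, the complex $\Rips(X_h;a)$ is a disjoint union of $\gtrsim h^{-d}$ copies of $\Rips(hG;a)$. So $D_q(X_h)$ has $\gtrsim h^{-d}$ generators of persistence $\gtrsim h$. Thus $\Pers_p(D_q(X_h))\gtrsim h^{p-d}$, which is unbounded for $p<d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(ii)]
Apply Corollary \ref{cor:beta} with $2\ee$ in place of $\ee$. The resulting set has $O(\ee^{-d})$ points and $\gtrsim\ee^{-\beta}$ generators with
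\[
e/b>(1+4\ee)/(1+2\ee)\ge1+\ee .
\]
Take $\gtrsim n\ee^d$ translates of it at mutual distances greater than $2$. Then add distant points until there are exactly $n$.
\end{proof}

\section{Stability with respect to the kernel embedding}
\label{sec:kernel}

For a nonempty finite $X\subset[0,1]^d$, let $\Phi(X)\in\cH$ be the vector \eqref{eq:pwgk} of the Rips diagram $D_q(X)$. We write $p_*=p_*(d,q)$.

\begin{thm}\label{thm:kernel}
Let $d\ge2$, $q\ge0$ and $C,\sigma,p>0$.
\begin{enumerate}
\item[(i)] If $0<\theta\le1$ and $p>p_*+\theta$, there is a constant $L=L(d,q,C,\sigma,p,\theta)$ such that
\[
\norm{\Phi(X)-\Phi(Y)}_\cH\le L\,d_{\rm H}(X,Y)^\theta
\]
for all nonempty finite $X,Y\subset[0,1]^d$. In particular, $\Phi$ is Lipschitz continuous when $p>\max\{d,\alpha\}+1$.
\item[(ii)] If $p<p_*$, then $\Phi$ is unbounded and is not uniformly continuous.
\item[(iii)] If $p_*=d$ and $d<p<d+1$, then $\Phi$ is not Lipschitz continuous.
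\end{enumerate}
\end{thm}

\begin{proof}
(i) We follow \cite{KFH17,DP19}. Put $\phi(x)=w(x)k_{\rm G}(\cdot,x)$, which vanishes on the diagonal. Take a matching that attains $\dd=d_{\rm B}(D_q(X),D_q(Y))$. For a matched pair $x,y$, let $l=\max\{\pers(x),\pers(y)\}\le\sqrt d$.

We have $\norm{k_{\rm G}(\cdot,x)}_\cH=1$ and $\norm{k_{\rm G}(\cdot,x)-k_{\rm G}(\cdot,y)}_\cH\le\sqrt2\,\dd/\sigma$ \cite[Lemma C.1]{KFH17}. Since $p>1$, the mean value theorem gives $|w(x)-w(y)|\le2pCl^{p-1}\dd$. Also $w(x),w(y)\le Cl^p$. Hence
\[
\norm{\phi(x)-\phi(y)}_\cH\lesssim\min\{l^p,\ \dd\,l^{p-1}\}\le\dd^\theta l^{p-\theta}.
\]
Summing over the matching gives
\[
\norm{\Phi(X)-\Phi(Y)}_\cH\lesssim\dd^\theta\bigl(\Pers_{p-\theta}(D_q(X))+\Pers_{p-\theta}(D_q(Y))\bigr).
\]
The total persistences are uniformly bounded because $p-\theta>p_*$. Now use \eqref{eq:bottleneck}.

(ii) All generators lie in $[0,\sqrt d]^2$. There $k_{\rm G}$ is bounded below by a positive constant, and $w$ is comparable to $\pers^p$. Since $\norm{\Phi(X)}_\cH^2=\sum_{x,y}w(x)w(y)k_{\rm G}(x,y)$, we get
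\begin{equation}\label{eq:norm}
\Pers_p(D_q(X))\lesssim\norm{\Phi(X)}_\cH\lesssim\Pers_p(D_q(X)).
\end{equation}
So $\Phi$ is unbounded for $p<p_*$. Its domain is totally bounded for $d_{\rm H}$, so it cannot be uniformly continuous.

(iii) Suppose first that every point of the cube is within distance $r$ of $X$. For $0\le t\le1$, let $\pi_t(x)$ be a point of $X$ nearest to $tx$. If $|t-t'|\le r/\sqrt d$, then $|\pi_t(x)-\pi_{t'}(y)|\le|x-y|+3r$. So $\pi_t$ and $\pi_{t'}$ are contiguous simplicial maps $\Rips(X;a)\to\Rips(X;a+3r)$. The map $\pi_1$ is the inclusion and $\pi_0$ is constant. Hence every generator has persistence at most $3r$.

This applies to the sets $X_h$ of \eqref{eq:grid} with $r\lesssim h$. Fix $p'$ with $d<p'<p$. Since $\Pers_{p'}$ is uniformly bounded, \eqref{eq:norm} gives
\[
h^{p-d}\lesssim\norm{\Phi(X_h)}_\cH\lesssim h^{p-p'} .
\]
For $h'<h$ we have $d_{\rm H}(X_h,X_{h'})\lesssim h$. If $\Phi$ were Lipschitz, letting $h'\to0$ would give $h^{p-d}\lesssim h$. This fails for small $h$ because $p<d+1$.
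\end{proof}

\section{Conclusion and Discussions}

For Rips filtrations in a Euclidean cube, the exponent needed to bound the total persistence is $dq/2+O(d+q)$. The same exponent separates the weights for which the PWGK vector is unbounded from those for which it is H\"older stable. The rule $p>d+1$ for the ball model remains valid when $(d-1)(q+1)\le2d$, but in higher degrees the weight exponent has to grow linearly with $q$.

The exact value of $p_*(d,q)$ remains open in general. In the plane, our bounds are about $q/4$ and $q/2$ for large $q$. In degree two, we do not know whether $p_*(d,2)=d$ for $d\ge4$. We have also not decided whether the total persistence is bounded at $p=p_*$.

Theorem \ref{thm:ratio}(i) bounds the size of an approximate barcode, and does not by itself give a faster way to compute one. It would be useful to build a sparse filtration of comparable size directly from the chains of Section \ref{sec:upper}.

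\appendix

\section{Topological tools}
\label{sec:tools}

The following lemma is the subadditivity theorem of \cite{BPPPSS22} in the form that we need. We include a short proof.

\begin{lem}\label{lem:subadditive}
Let $U\to V\to W$ be an exact sequence of persistence modules whose restrictions to $[1,4)$ are finite sums of intervals of the form $[b,e)$. Then
\[
N_{\dd+\dd'}(V)\le N_\dd(U)+N_{\dd'}(W)\qquad(\dd,\dd'\ge0).
\]
\end{lem}

\begin{proof}
Set the modules equal to zero outside $[1,4)$, which preserves exactness. They are then finitely presented, and so are all kernels and images below.

Let $\nu(V)$ be the number of intervals of $V$. It does not increase on passing to a submodule or a quotient \cite{BL15}, and it is the least number of homogeneous elements that generate $V$. Let $V^\dd\subset V$ be the submodule whose value at $a$ is the image of $V(a-\dd)\to V(a)$. Then $N_\dd(V)=\nu(V^\dd)$. The operation $V\mapsto V^\dd$ preserves injections and surjections, so $N_\dd$ does not increase on passing to a submodule or a quotient either. We may therefore assume that $U\subset V$ and $W=V/U$.

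Lift $N_{\dd'}(W)$ elements that generate $W^{\dd'}$ to $V$, and let $V'$ be the submodule generated by the lifts. Then $V^{\dd'}\subset V'+U$, and hence $V^{\dd+\dd'}\subset V'+U^\dd$. The last module is generated by at most $N_{\dd'}(W)+N_\dd(U)$ elements.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:refine}]
Let $F_j$ be the subcomplex of $C(\cA,f;a)$ spanned by the simplices that meet at most $j$ members of $\cB$. Then $F_0=0$. The quotient $F_j/F_{j-1}$ is the direct sum of the complexes $C(\cT,f;a)$, over the subfamilies $\cT$ with $j$ members that contain a part of every color. This decomposition is compatible with increasing $a$.

Apply Lemma \ref{lem:subadditive} to the exact sequences
\[
H_q(F_{j-1})\to H_q(F_j)\to H_q(F_j/F_{j-1})\qquad(j=1,\dots,q+1).
\]
This bounds $N_{(q+1)\dd}(H_q(F_{q+1}))$ by the required sum. All $q$-simplices lie in $F_{q+1}$, so $H_q(\cA,f)$ is a quotient of $H_q(F_{q+1})$.
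\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dominate}]
The quotient by the subcomplex is spanned by the colorful $\tau$ with $x\in\tau$ and $f(\tau)\le a$. This collection is closed under adding and removing $x'$. Define $h(\tau)$ to be the oriented cone $x'*\tau$ if $x'\notin\tau$, and zero otherwise. The usual cone identity gives $\partial h+h\partial=\mathrm{id}$ on the quotient, which is therefore acyclic.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ordered}]
Fix $a$. We show by induction on $m$ that the homology is concentrated in degree $m$ and has dimension at most one. Let $x'$ be the least element of $A_m$. All other colors are earlier, so Lemma \ref{lem:dominate} lets us delete every other element of $A_m$. If $m=0$, we are done. Otherwise the remaining complex is, up to a shift of degree by one, the colorful complex of the sets
\[
A_i'=\{y\in A_i\mid g(x',y)\le a\}\qquad(0\le i<m).
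\]
It is zero if one of these sets is empty. If none is empty, they inherit the hypothesis, and the induction applies.

Now suppose that $C(\cA,f;a)\ne0$. It contains a simplex with exactly one vertex of each color, and this simplex is a cycle. Orient all such simplices by the order of the colors. The sum of coefficients vanishes on boundaries, because a colorful $(m+1)$-simplex has exactly two colorful facets and they occur with opposite signs. So the cycle is nonzero in homology at every $a'\ge a$. The module therefore has at most one interval.
\end{proof}

\section{Configurations for Lemma \ref{lem:graphs}}
\label{sec:graphs}

\begin{proof}[Proof of Lemma \ref{lem:graphs}(i)]
We place the points on a weighted trigonometric moment curve. For $d=2$ they form a regular odd polygon.

Write $d=2m$ and $\omega=\exp(\pi\sqrt{-1}/k)$. The Gaussian binomial theorem gives
\[
P(z):=\prod_{l=0}^{d-1}(1+\omega^{2l-d+1}z)=\sum_{j=0}^da_jz^j,\qquad
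a_j=\prod_{l=1}^j\frac{\sin(\pi(d-j+l)/k)}{\sin(\pi l/k)} .
\]
Since $d<k$, all $a_j$ are positive, and $a_j=a_{d-j}$. Put
\[
\psi(\theta):=\exp(-\sqrt{-1}\,m\theta)\,P(\exp(\sqrt{-1}\,\theta))=a_m+2\sum_{j=1}^ma_{m+j}\cos j\theta .
\]
The zeros of $\psi$ modulo $2\pi$ are $\pi+(2l-d+1)\pi/k$ for $0\le l<d$. As $k$ is odd and $d$ is even, these are $d$ consecutive multiples of $2\pi/k$ in $(0,2\pi)$. Every other multiple of $2\pi/k$ lies on the zero-free arc containing $0$, where $\psi$ is positive.

For $t\in\lZ/k\lZ$, define
\[
p_t=\psi(0)^{-1/2}\bigl(\sqrt{a_{m+j}}\ \omega^{2jt}\bigr)_{j=1}^m\in\lC^m=\lR^d .
\]
These points are distinct, and
\[
|p_t-p_{t'}|^2=1-\psi(2\pi(t-t')/k)/\psi(0).
\]
So the diameter is $1$ and the diameter graph is $d$-regular. The edges from $t$ to $t+(k-1)/2$ form a Hamiltonian cycle. A nonzero trigonometric polynomial of degree at most $m$ has at most $d$ zeros on the circle, so any $d+1$ of the points are affinely independent. Applying this to a vertex and its neighbors proves independence.
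\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graphs}(ii)]
Take the configuration $(p_i)$ of part (i) with $k/2$ points in $\lR^{d-1}$. Give the edges of a Hamiltonian path the alternating signs $\chi_{ij}=\pm1$, and put $\chi_{ij}=0$ on the other edges. We replace each point by two points
\[
x_{i,a}=(p_i+\xi_{i,a},\,ah)\in\lR^{d-1}\times\lR\qquad(a=\pm1),
\]
where $h>0$ is small and the $\xi_{i,a}$ are to be chosen.

The edge vectors at $p_i$ form a basis of $\lR^{d-1}$. So the numbers $t_{ij}^a=2\inn{\xi_{i,a}}{p_i-p_j}$, for $j\sim i$, are linear coordinates on the space of all $\xi$. For $i\sim j$,
\begin{equation}\label{eq:double}
|x_{i,a}-x_{j,b}|^2-1=t_{ij}^a+t_{ji}^b+(a-b)^2h^2+|\xi_{i,a}-\xi_{j,b}|^2 .
\end{equation}
Call this pair {\em selected} if $a\ne b$ or $a=b=\chi_{ij}$.

First choose $t_{ij}^a=2h^2(a\chi_{ij}-1)$. The first three terms on the right of \eqref{eq:double} then sum to $2h^2(\chi_{ij}(a+b)-1-ab)$. This is zero for selected pairs and at most $-4h^2$ for the others. The last term is $O(h^4)$.

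The linear forms $t_{ij}^a+t_{ji}^b$ of the selected pairs are independent. Indeed, different edges $ij$ involve disjoint sets of four variables, and the two or three forms of one edge are independent. By the implicit function theorem, a change of $O(h^4)$ in $\xi$ makes \eqref{eq:double} exactly zero for all selected pairs. For small $h$ all other distances are less than $1$, including those between copies of equal or nonadjacent points. So the selected pairs form the diameter graph.

The vertex $x_{i,a}$ is adjacent to the $d-1$ points $x_{j,-a}$ with $j\sim i$. It has one more neighbor, $x_{j,a}$, exactly when a path edge $ij$ has sign $a$. This holds for all vertices except one copy of each endpoint of the path, which gives the stated degrees.

As $h\to0$, the first $d-1$ edge vectors at $x_{i,a}$ tend to a basis of $\lR^{d-1}\times\{0\}$. The extra edge vector differs from one of them by $\pm(x_{j,a}-x_{j,-a})$, and $(x_{j,a}-x_{j,-a})/(2ah)$ tends to the last coordinate vector. The configuration is therefore independent for small $h$.
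\end{proof}

\end{document}
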